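\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MIN}{{\small\textsf{MIN}}}
\newcommand{\MAX}{{\small\textsf{MAX}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hnorm}[1]{\|#1\|_{\mathsf{H}}}
\newcommand{\up}{\overline{\lambda}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\cut}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\cutup}[2]{\lceil #1\rceil_{#2}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\med}{med}

\title{\LARGE \bf The homotopy type of slice spaces and the solvability of the ergodic equation for zero-sum games}
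\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a zero-sum game with finitely many states, Akian, Gaubert and Hochart showed that all slice spaces of the Shapley operator are bounded exactly when two hypergraphs have no nontrivial pair of conjugate subsets.
We show that this is the empty case of a topological theorem.
The nontrivial conjugate pairs form a finite simplicial complex.
Modulo constants, every sufficiently large slice space is properly homotopy equivalent to the open cone over this complex.
The perturbations of the payments that make the ergodic equation unsolvable form a set homotopy equivalent to the complex itself.
Using Collatz--Wielandt numbers, we also determine the proper homotopy type of each nonempty slice space, and we give a sufficient condition for solvability that allows an unbounded set of solutions.
For real analytic operators, convex or not, this condition is necessary.
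\end{abstract}

\begin{keywords}
Zero-sum games, ergodic equation, directed hypergraphs, nonlinear Perron--Frobenius theory, order complexes.
\end{keywords}

\section{Introduction}

\paragraph{Motivation}
A solution of the ergodic equation $T(u)=\lambda+u$, where $T$ is the Shapley operator of a game with finitely many states, certifies that the mean payoff is $\lambda$ from every state.
A solution exists whenever one of the slice spaces $\{x\mid \alpha+x\le T(x)\le\beta+x\}$ is nonempty and bounded modulo constants~\cite{GG04}.
Akian, Gaubert and Hochart~\cite{AGH15b} attached two hypergraphs to $T$, and showed that all slice spaces are bounded if and only if these hypergraphs have no nontrivial pair of conjugate subsets.
This condition was later shown to be equivalent to the solvability of the ergodic equation of $g+T$ for every $g\in\R^n$, and to the constancy of the mean payoff of every $g+T$~\cite{Hoc19,AGH20}.

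The condition already fails for a Markov chain with two recurrent classes.
When it fails, these theorems say that some slice space is unbounded and that some perturbation is unsolvable, but they describe neither set.
For Markov chains, the description comes from the equality of the dimensions of a kernel and a cokernel.
We look for its counterpart in two-player games.

\paragraph{Main result}
The nontrivial conjugate pairs are partially ordered, and their chains form a simplicial complex $\Delta(T)$.
Theorem~\ref{thm:main} states that, for every Shapley operator on $\R^n$, the complex $\Delta(T)$ gives both the shape at infinity of the large slice spaces and the homotopy type of the set of unsolvable perturbations.
The equivalences recalled above are the case $\Delta(T)=\emptyset$.
Every finite complex occurs, up to subdivision, and the hypergraphs do not determine the slice spaces up to quasi-isometry (Section~\ref{sec:sharp}).

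Two further theorems use the Collatz--Wielandt numbers of subsets of states.
Theorem~\ref{thm:slice} gives the proper homotopy type of every nonempty slice space, including the set of solutions of the ergodic equation.
Theorem~\ref{thm:exist} shows that a solution exists if each \emph{critical class} of either player meets \emph{some} critical class of the other.
No weaker condition on the critical classes is sufficient, and for real analytic operators this one is necessary.

\paragraph{Related results}
Conjugate subsets originate in a Galois connection introduced in~\cite{AGH15a}, and their interpretation through dominions is from~\cite{AGH20}.
The closest refinement of~\cite{AGH15b} is due to Lins~\cite[Th.~3.1]{Lins23}.
Building on~\cite{LLN18}, he used the Collatz--Wielandt numbers of subsets to characterize when the solution set is nonempty \emph{and bounded}.
In our terms, his condition asks that each critical class of one player meet \emph{every} critical class of the other.
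Criteria allowing unbounded solution sets are known for nonnegative matrices and tensors~\cite{HQ16} and under a convexity assumption~\cite[Sec.~4]{Lins23}.

Several of our tools are borrowed.
The retraction onto a fixed point set is the one of~\cite{GG04}; such retracts are studied in~\cite{AGV21}.
Faces of a polyhedral unit ball are used to test solvability under all perturbations in~\cite{Lins21}.
The use of analytic continuation through ``locked'' sets comes from~\cite{Lins24}.
To our knowledge, the homotopy types computed here have not been considered before.

Section~\ref{sec:prelim} collects the definitions and three lemmas.
The results are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:compare} contains comparisons and examples.

\section{Preliminaries on zero-sum stochastic games}
\label{sec:prelim}

\subsection{Shapley operators and the ergodic eigenproblem}
Let $S=\{1,\dots,n\}$ be the state space.
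We write $e_A$ for the indicator vector of $A\subset S$, put $e=e_S$, and identify a scalar $\lambda$ with $\lambda e$.
A \emph{Shapley operator} is an order preserving map $T:\R^n\to\R^n$ such that $T(x+\lambda)=T(x)+\lambda$ for all $x\in\R^n$ and $\lambda\in\R$.
The model example is
\[
T_i(x)=\inf_{a\in\mathcal A_i}\sup_{b\in\mathcal B_i}\big(r_i^{ab}+P_i^{ab}x\big),
\]
where Players \MIN\ and \MAX\ choose $a$ and $b$, the payment is $r_i^{ab}$, and $P_i^{ab}$ is the law of the next state.
Shapley operators are nonexpansive in the sup-norm $\|\cdot\|$.
The \emph{dual} of a statement is obtained by applying it to $x\mapsto-T(-x)$, which exchanges the players.

We say that $T$ has a \emph{constant mean payoff} if $T^k(0)/k$ converges to a multiple of $e$.
This holds when the ergodic equation
\begin{equation}\label{eq:erg}
T(u)=\lambda+u,\qquad \lambda\in\R,\ u\in\R^n,
\end{equation}
has a solution.
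We then call $\lambda$ the eigenvalue and $u$ an eigenvector.
The \emph{slice spaces} are the closed sets
\[
\Scal_\alpha^\beta=\{x\in\R^n\mid\alpha+x\le T(x)\le\beta+x\}.
\]
Hilbert's seminorm $\Hnorm{x}=\max x-\min x$ is a norm on $\R^n/\R e$.
Hence $\Scal_\alpha^\beta$ is bounded in this seminorm exactly when $\Scal_\alpha^\beta/\R e$ is compact.

\subsection{Dominions and Collatz--Wielandt numbers}
For $v\in[-\infty,\infty)^n$, put $T(v)=\lim_{t\to\infty}T(v\vee(-t))$.
This extension preserves the order and commutes with constants.
It is continuous~\cite{BNS03}: if $x^k\to v$ and $t>0$, then eventually $v-1/t\le x^k\le(v\vee(-t))+1/t$.
Dually, $T$ extends to $(-\infty,\infty]^n$.
We denote by $\cut{x}{A}$ (resp.\ $\cutup{x}{A}$) the vector equal to $x$ on $A$ and to $-\infty$ (resp.\ $+\infty$) elsewhere.

\begin{definition}
A nonempty set $J\subset S$ is an \emph{$\alpha$-dominion of} \MAX\ if $T(v)\ge\alpha+v$ for some $v\in[-\infty,\infty)^n$ that is finite exactly on $J$.
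A nonempty set $I\subset S$ is a \emph{$\beta$-dominion of} \MIN\ if $T(w)\le\beta+w$ for some $w\in(-\infty,\infty]^n$ that is finite exactly on $I$.
We call $v$ and $w$ \emph{witnesses}.
A \emph{dominion} is a set having this property for some real level.
\end{definition}

Two vectors finite on the same set differ there by a bounded amount.
So $J$ is a dominion of \MAX\ if and only if $T_j(\cut{0}{J})$ is finite for all $j\in J$, and dually for \MIN.
Let $c=c(T)$ be the largest of the numbers $|T_j(\cut0J)|$ and $|T_i(\cutup0I)|$, where $J$ and $I$ range over the dominions of \MAX\ and \MIN, $j\in J$ and $i\in I$.
Every dominion $J$ of \MAX\ is a $(-c)$-dominion with witness $\cut0J$, and dually.
Since $S$ is a dominion, $\|T(0)\|\le c$.

For $A\subset S$, define
\begin{align*}
\up(A)&=\sup\{\alpha\mid A\text{ contains an $\alpha$-dominion of \MAX}\},\\
\lo(A)&=\inf\{\beta\mid A\text{ contains a $\beta$-dominion of \MIN}\},
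\end{align*}
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.
Normalizing witnesses by $\max v=0$ shows that $\up(A)\le c$.
Passing to a limit in the compact set $[-\infty,0]^n$ shows that the supremum is attained when it is finite.
Dual statements hold for $\lo$.
By~\cite[Ch.~5]{LN12}, these are the logarithms of the Collatz--Wielandt numbers used in~\cite{Lins23}; our proofs do not need this fact.

\begin{lemma}\label{lem:levels}
(a) If an $\alpha$-dominion of \MAX\ meets a $\beta$-dominion of \MIN, then $\alpha\le\beta$.
(b) If $\up(S)>\lo(S)$, then $T$ has no constant mean payoff.
(c) If $T$ has the eigenvalue $\lambda$, then $\up(S)=\lo(S)=\lambda$.
\end{lemma}
\begin{proof}
Choose witnesses $v\le0\le w$.
By induction, $k\alpha+v\le T^k(0)\le k\beta+w$ for all $k$, which gives (a) and (b).
In case (c), $S$ is a $\lambda$-dominion of both players, and (a) applies.
\end{proof}

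The next lemma says that a vector with bounded displacement is nearly maximal on a dominion, with almost no loss of level.

\begin{lemma}\label{lem:trunc}
(a) For all $M,\varepsilon>0$ there is $L>0$ with the following property.
If $x\in\R^n$ and $T(x)\ge x-M$, then some nonempty set $J\subset\{j\mid x_j\ge\max x-L\}$ satisfies
\[
T_j(\cut xJ)\ge T_j(x)-\varepsilon\qquad(j\in J).
\]
(b) For every $\alpha$ there is $L>0$ such that, whenever $T(x)\ge\alpha+x$, the set $\{j\mid x_j\ge\max x-L\}$ contains an $\alpha$-dominion of \MAX.
\end{lemma}
\begin{proof}
(a) Otherwise, let $x^k$ be a counterexample for $L=k$, with $\max x^k=0$.
Along a subsequence, $x^k\to v\in[-\infty,0]^n$.
Let $J\ne\emptyset$ be the set where $v$ is finite.
For $j\in J$, both $T_j(x^k)$ and $T_j(\cut{x^k}{J})$ tend to $T_j(v)$, which is finite because $T_j(v)\ge v_j-M$.
So $J$ has the required properties for large $k$, a contradiction.

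(b) Choose $\varepsilon>0$ such that none of the finitely many numbers $\up(A)$ lies in $[\alpha-\varepsilon,\alpha)$.
The set $J$ given by (a), with $M=|\alpha|+1$, is an $(\alpha-\varepsilon)$-dominion.
Hence $\up(J)\ge\alpha$.
\end{proof}

\subsection{Discounted values}
For $\delta>0$, the map $T/(1+\delta)$ is a contraction.
Its fixed point $z_\delta=z_\delta(T)$ satisfies
\[
T(z_\delta)=z_\delta+\delta z_\delta .
\]

\begin{lemma}\label{lem:disc}
If $v\le0$ is a witness of an $\alpha$-dominion of \MAX, then $\delta z_\delta\ge\alpha+\delta v$.
If $w\ge0$ is a witness of a $\beta$-dominion of \MIN, then $\delta z_\delta\le\beta+\delta w$.
In particular, $\min T(0)\le\delta z_\delta\le\max T(0)$.
\end{lemma}
\begin{proof}
The vector $v'=\alpha/\delta+v$ satisfies $T(v')\ge\alpha+v'\ge(1+\delta)v'$.
So the contraction preserves the nonempty closed set $\{x\in\R^n\mid x\ge v'\}$, which therefore contains $z_\delta$.
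The second claim is dual.
For the third, take $v=w=0$.
\end{proof}

\section{Hypergraphs and the topology of the ergodic eigenproblem}
\label{sec:main}

\subsection{The complex associated with a Shapley operator}
We recall the hypergraphs $\Hcal^\pm$ of~\cite{AGH15b}.
Their nodes are the states.
For $A\neq\emptyset$ and $i\notin A$, the pair $(A,\{i\})$ is a hyperarc of $\Hcal^\pm$ when $T_i(te_A)\to\pm\infty$ as $t\to\pm\infty$.
A set is \emph{invariant} if it contains the head of each hyperarc whose tail it contains, and $\reach(A,\Hcal^\pm)$ is the smallest invariant set containing $A$.

Since $T(\cut0J)=\lim_{t\to-\infty}T(te_{S\setminus J})$, a nonempty set is a dominion of \MAX\ if and only if its complement is invariant in $\Hcal^-$.
The same holds for \MIN\ and $\Hcal^+$.
Thus unions of dominions of a player are dominions.
Put
\[
\Phi(I)=S\setminus\reach(I,\Hcal^-),\quad \Psi(J)=S\setminus\reach(J,\Hcal^+).
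\]
Then $\Phi(I)$ is the union of the dominions of \MAX\ disjoint from $I$, and $\Psi(J)$ is the union of the dominions of \MIN\ disjoint from $J$.
A pair $(I,J)$ is \emph{conjugate} if $J=\Phi(I)$ and $I=\Psi(J)$, and \emph{nontrivial} if $I$ and $J$ are both nonempty.

\begin{definition}
Order the nontrivial conjugate pairs $(I,J)$ by inclusion of $I$.
We denote by $\Delta(T)$ the simplicial complex whose vertices are these pairs and whose simplices are their chains.
\end{definition}

It is convenient to have a model of $\Delta(T)$ in $\R^n$.
For disjoint sets $I$ and $J$, consider the face of the cube
\[
F(I,J)=\{x\in[0,1]^n\mid x=0\text{ on }I,\ x=1\text{ on }J\}.
\]
Let $K$ be the union of the faces $F(I,J)$, where $I$ is a dominion of \MIN\ and $J$ is a dominion of \MAX\ disjoint from $I$.

\begin{proposition}\label{prop:nerve}
$K$ is homotopy equivalent to $\Delta(T)$.
\end{proposition}
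\begin{proof}
We use the nerve theorem~\cite[Th.~10.6]{Bjo95}: a finite complex covered by subcomplexes, all of whose nonempty intersections are contractible, is homotopy equivalent to the nerve of the cover.

For a dominion $I$ of \MIN, let $K_I=\{x\in K\mid x=0\text{ on }I\}$.
Let $\Delta_I$ be the subcomplex spanned by the pairs $(I',J')$ with $I'\supset I$.
These families cover $K$ and $\Delta(T)$, and
\[
K_I\cap K_{I'}=K_{I\cup I'},\qquad \Delta_I\cap\Delta_{I'}=\Delta_{I\cup I'} .
\]
If $\Phi(I)=\emptyset$, then $K_I$ and $\Delta_I$ are empty.

Suppose that $\Phi(I)\ne\emptyset$.
Then $e_{S\setminus I}\in K_I$.
Each $x\in K_I$ lies in a face $F(I,J)\subset K_I$, and this face contains $e_{S\setminus I}$.
So $K_I$ is star-shaped.
Next, $I_1=\Psi(\Phi(I))$ contains $I$ and is disjoint from $\Phi(I)$, so $\Phi(I_1)=\Phi(I)$.
Hence $(I_1,\Phi(I))$ is a vertex of $\Delta_I$.
Any vertex $(I',J')$ of $\Delta_I$ has $J'\subset\Phi(I)$, and so $I'\supset I_1$.
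Thus $\Delta_I$ is a cone.

The two covers satisfy the hypothesis of the nerve theorem and have the same nerve.
\end{proof}

\subsection{Slice spaces and unsolvable perturbations}
A continuous map is \emph{proper} if preimages of compact sets are compact.
A \emph{proper homotopy equivalence} is a homotopy equivalence in which both maps and both homotopies are proper.
The \emph{open cone} over a compact polyhedron $Y$ is $Y\times[0,\infty)$ with $Y\times\{0\}$ collapsed to a point; it is a point if $Y=\emptyset$.
For Shapley operators $G,G'$, put $d(G,G')=\sup_x\|G(x)-G'(x)\|$.

\begin{theorem}\label{thm:main}
Let $T:\R^n\to\R^n$ be a Shapley operator.

(i) For all $\alpha\le-c(T)$ and $\beta\ge c(T)$, the space $\Scal_\alpha^\beta/\R e$ is properly homotopy equivalent to the open cone over $\Delta(T)$.

(ii) Each of the following sets is homotopy equivalent to $\Delta(T)$:
\begin{gather*}
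\{g\in\R^n\mid g+T\text{ has no eigenvector}\},\\
\{g\in\R^n\mid g+T\text{ has no constant mean payoff}\}.
\end{gather*}

(iii) Assertion (ii) remains true when the family $\{g+T\}$ is replaced by the space of all Shapley operators $G$ with $d(G,T)<\infty$, with the metric $d$.
\end{theorem}

The proof shows that the equivalences in (ii) are induced by the map $x\mapsto(8c+1)x$ on $K$.
This has a consequence for games that are not solvable under every perturbation: adjusting the payments along any homotopically nontrivial family in $K$ restores solvability.

\begin{corollary}\label{cor:link}
Let $Y$ be a nonempty compact space, and let $f:Y\to K$ be a continuous map that is not homotopic to a constant.
For every $g\in\R^n$, there exist $y\in Y$ and $0\le s\le 8c+1+2\|g\|$ such that $g+sf(y)+T$ has an eigenvector.
\end{corollary}

Part (i) of Theorem~\ref{thm:main} is a special case of a statement about arbitrary levels.
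Define the finite union of polyhedral cones
\[
\Sigma_\alpha^\beta=\{x\in\R^n\mid \up(\argmax x)\ge\alpha,\ \lo(\argmin x)\le\beta\}.
\]

\begin{theorem}\label{thm:slice}
If $\Scal_\alpha^\beta\ne\emptyset$, then $\Scal_\alpha^\beta/\R e$ is properly homotopy equivalent to $\Sigma_\alpha^\beta/\R e$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:slice} and of Theorem~\ref{thm:main}(i)}
\label{sec:proofslice}
Write $X=\Scal_\alpha^\beta$ and $\Sigma=\Sigma_\alpha^\beta$.
The set $\Sigma$ is the union of the closed convex cones
\[
C(I,J)=\{x\mid I\subset\argmin x,\ J\subset\argmax x\},
\]
where $I$ is a $\beta$-dominion of \MIN\ and $J$ is an $\alpha$-dominion of \MAX.
Since $X\ne\emptyset$, we have $\alpha\le\beta$ and $\Sigma\supset C(S,S)=\R e$.

\emph{Step 1: a map from $\Sigma$ to $X$.}
The Shapley operator
\[
R(x)=(T(x)-\beta)\vee\big(x\wedge(T(x)-\alpha)\big)
\]
projects each $x_i$ onto $[T_i(x)-\beta,T_i(x)-\alpha]$.
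Its fixed point set is $X$, so its orbits are bounded.
Let $Q(x)=\limsup_kR^k(x)$.
Letting $k\to\infty$ in
\[
R\big(\sup_{m\ge k}R^m(x)\big)\ge\sup_{m>k}R^m(x)
\]
gives $R(Q(x))\ge Q(x)$.
Thus $R^k(Q(x))$ increases to a point $\Pi(x)\in X$.
The map $\Pi$ is a Shapley operator and is the identity on $X$.

If $v$ is a witness of an $\alpha$-dominion of \MAX\ and $x\ge v$, then $T(x)-\alpha\ge v$.
Hence $R(x)\ge v$, and therefore $\Pi(x)\ge v$.
Likewise, $x\le w$ implies $\Pi(x)\le w$ when $w$ is a witness of a $\beta$-dominion of \MIN.

Fix one witness for each of these dominions, with $\max v=0$ or $\min w=0$.
Let $D$ bound $\|\Pi(0)\|$ and the absolute values of their finite entries.
If $x\in C(I,J)$, then $\max x+v\le x\le\min x+w$ for the corresponding witnesses.
Consequently
\begin{equation}\label{eq:Pi}
\begin{gathered}
\min x-D\le\Pi(x)\le\max x+D,\\
\Pi(x)\ge\max x-D\text{ on }J,\quad \Pi(x)\le\min x+D\text{ on }I.
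\end{gathered}
\end{equation}
In particular, $\Pi$ changes Hilbert's seminorm by at most $2D$ on $\Sigma$.

\emph{Step 2: a map from $X$ to $\Sigma$.}
Choose $L\ge2D$ satisfying Lemma~\ref{lem:trunc}(b) at level $\alpha$ and its dual at level $\beta$.
If $\Hnorm x\ge2L$, let $\kappa(x)$ be obtained by projecting each entry of $x$ onto $[\min x+L,\max x-L]$.
Otherwise, let $\kappa(x)$ be the constant $(\min x+\max x)/2$.
The map $\kappa$ is continuous, commutes with constants, and satisfies $\|\kappa(x)-x\|\le L$.
Moreover,
\begin{equation}\label{eq:kappa}
\begin{aligned}
\argmax\kappa(x)&\supset\{j\mid x_j\ge\max x-L\},\\
\argmin\kappa(x)&\supset\{i\mid x_i\le\min x+L\}.
\end{aligned}
\end{equation}
By the choice of $L$, it maps $X$ into $\Sigma$.

\emph{Step 3: the homotopies.}
On $X$, the homotopy $\Pi((1-\tau)x+\tau\kappa(x))$, $\tau\in[0,1]$, joins the identity to $\Pi\circ\kappa$.
It stays within distance $L$ of $\Pi(x)=x$.

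If $x\in C(I,J)$, then \eqref{eq:Pi}, \eqref{eq:kappa} and $L\ge 2D$ give $\kappa(\Pi(x))\in C(I,J)$.
So $(1-\tau)x+\tau\kappa(\Pi(x))$ is a homotopy in $\Sigma$ from the identity to $\kappa\circ\Pi$.
On $C(I,J)$, Hilbert's seminorm coincides with the linear form $x_j-x_i$, for any $i\in I$ and $j\in J$.
Hence the seminorm stays at least $\Hnorm x-2D-2L$ along this homotopy.

All these maps commute with constants and decrease the seminorm by at most a fixed amount.
They therefore induce proper maps modulo $\R e$, which proves Theorem~\ref{thm:slice}.

Finally, let $\alpha\le-c$ and $\beta\ge c$.
Then $0\in X$, and every dominion has the required level.
So $K=\{x\in\Sigma\mid\min x=0,\ \max x=1\}$, and $\Sigma/\R e$ is the open cone over $K$.
A homotopy equivalence of compact polyhedra extends radially to a proper homotopy equivalence of their open cones.
Theorem~\ref{thm:main}(i) now follows from Proposition~\ref{prop:nerve}.\done

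\subsection{Proof of Theorem~\ref{thm:main}(ii),(iii) and of Corollary~\ref{cor:link}}
Let $\Pcal$ be either $\{g+T\mid g\in\R^n\}$ or the space in (iii).
It is convex and stable under the addition of vectors.
If $d(G,G')\le\eta$, an $\alpha$-dominion of \MAX\ for $G$ is an $(\alpha-\eta)$-dominion for $G'$, and dually.
So all members of $\Pcal$ have the same dominions.

Let $N\subset\Pcal$ consist of the operators for which $\up(S)>\lo(S)$, and let $U\subset\Pcal$ consist of those with no eigenvector.
By Lemma~\ref{lem:levels}(b) and Proposition~\ref{prop:nerve}, it suffices to show that every set $V$ with $N\subset V\subset U$ is homotopy equivalent to $K$.

We will use the following observation.
Let $J$ be an $\alpha$-dominion of \MAX\ and $I$ a $\beta$-dominion of \MIN\ for $G\in\Pcal$, and let $y\in F(I,J)$.
For $G+sy$, these sets have levels $\alpha+s$ and $\beta$.
Therefore
\begin{equation}\label{eq:push}
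G+sy\in N\quad\text{whenever}\quad s>\beta-\alpha .
\end{equation}

\emph{Step 1: a continuous choice of direction.}
For a nonconstant vector $z$, define $\pi(z)\in[0,1]^n$ by
\[
\pi_i(z)=\med\Big(0,\ 3\,\frac{z_i-\min z}{\Hnorm z}-1,\ 1\Big),
\]
where $\med$ is the median.
Thus $\pi_i(z)$ is $1$ when $z_i$ is in the top third of $[\min z,\max z]$, and $0$ when it is in the bottom third.

Call $(G,s,\delta)\in V\times(0,\infty)^2$ \emph{good} if $z=z_\delta(G)$ is nonconstant and $G$ has an $\alpha$-dominion $J$ of \MAX\ and a $\beta$-dominion $I$ of \MIN\ with
\[
\pi(z)\in F(I,J),\qquad \beta-\alpha<s .
\]
We claim that each $(G^0,s_0)\in V\times(0,\infty)$ has a neighborhood on which $(G,s,\delta)$ is good for all $\delta$ up to some $\delta_0>0$.

Put $\varepsilon=s_0/12$ and $M=\|G^0(0)\|+2\varepsilon$.
Take $L$ from Lemma~\ref{lem:trunc}(a) and its dual, applied to $G^0$.
Since $G^0$ has no eigenvector, compactness modulo $\R e$ gives
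\[
\eta:=\min\{\Hnorm{G^0(x)-x}\mid\Hnorm x\le3L\}>0 .
\]
Suppose that $d(G,G^0)<\min(\varepsilon,\eta/4)$, $s>s_0/2$ and $\delta\le\delta_0:=\eta/(6L)$.
Let $z=z_\delta(G)$.
Then $\Hnorm z>3L$, because otherwise
\[
\Hnorm{G^0(z)-z}\le\delta\Hnorm z+2d(G,G^0)<\eta .
\]
By Lemma~\ref{lem:disc}, $\|G^0(z)-z\|\le\|G(0)\|+\varepsilon\le M$.
Lemma~\ref{lem:trunc}(a) then gives a set $J$, on which $z\ge\max z-L$, such that
\[
G_j(\cut zJ)\ge G_j(z)-3\varepsilon=z_j+\delta z_j-3\varepsilon\qquad(j\in J).
\]
So $J$ is an $\alpha$-dominion of \MAX\ for $G$, with $\alpha=\delta\min_Jz-3\varepsilon$.
Dually, there is a $\beta$-dominion $I$ of \MIN, on which $z\le\min z+L$, with $\beta=\delta\max_Iz+3\varepsilon$.
Since $\Hnorm z>3L$, we get $\pi(z)\in F(I,J)$ and $\beta-\alpha<6\varepsilon<s$.
This proves the claim.

Average the local constants $\delta_0$ with a locally finite partition of unity on the metric space $V\times(0,\infty)$.
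This yields a continuous function $\delta(G,s)>0$.
At each point it does not exceed the largest constant that has positive weight there, so $(G,s,\delta(G,s))$ is good.
The fixed point $z_\delta(G)$ depends continuously on $(G,\delta)$, by the contraction principle.
Hence
\[
y(G,s)=\pi\big(z_{\delta(G,s)}(G)\big)
\]
is a continuous map with values in $K$.
By~\eqref{eq:push},
\begin{equation}\label{eq:push2}
G+s'y(G,s)\in N\quad\text{for all }s'\ge s .
\end{equation}

\emph{Step 2: the first composition.}
Put $t=8c+1$, and define
\[
\varphi:K\to V,\ x\mapsto T+tx,\qquad \psi:V\to K,\ G\mapsto y(G,1).
\]
The map $\varphi$ takes values in $N$, by~\eqref{eq:push} and $t>2c$.
We deform the identity of $V$ to $\varphi\circ\psi$ in three stages.

First use $G+sy(G,s)$, for $s\in(0,1]$.
As $y$ is bounded, this extends continuously to $s=0$ with value $G$.
Next use $G+s\psi(G)$, with $s$ going from $1$ to $t+2d(G,T)$.
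Both stages stay in $V$ by~\eqref{eq:push2}.
Finally, with $x=\psi(G)$ and $\tau$ going from $1$ to $0$, use
\begin{equation}\label{eq:path}
\tau G+(1-\tau)T+\big(t+2\tau d(G,T)\big)x .
\end{equation}
For $\tau G+(1-\tau)T$, the dominions of \MAX\ have level $-c-\tau d(G,T)$ and those of \MIN\ have level $c+\tau d(G,T)$.
So~\eqref{eq:push} shows that~\eqref{eq:path} lies in $N$, for any $G\in\Pcal$ and $x\in K$.

\emph{Step 3: the second composition.}
Let $x\in F(I,J)$, where $I$ and $J$ are dominions of \MIN\ and \MAX, and let $z=z_\delta(T+tx)$ for any $\delta>0$.
Lemma~\ref{lem:disc}, with the witnesses $\cut0J$ and $\cutup0I$, gives
\[
-c\le\delta z\le t+c,\quad \delta z\ge t-c\text{ on }J,\quad \delta z\le c\text{ on }I .
\]
Thus $\delta z$ is within $2c$ of its maximum on $J$ and within $2c$ of its minimum on $I$, whereas $\Hnorm{\delta z}\ge t-2c>6c$.
Hence $\pi(z)\in F(I,J)$.
So $x$ and $\psi(\varphi(x))$ lie in a common face of $K$, and the straight-line homotopy joins the identity of $K$ to $\psi\circ\varphi$.
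This completes the proof of Theorem~\ref{thm:main}.

If Corollary~\ref{cor:link} failed, the operators $g+sf(\cdot)+T$ would form a homotopy in $U$ from a constant map to $g+(t+2\|g\|)f(\cdot)+T$.
By~\eqref{eq:path}, the latter map is homotopic in $U$ to $\varphi\circ f$.
Then $\psi\circ\varphi\circ f$, and hence $f$, would be homotopic to a constant.\done

\subsection{Solvability in the presence of conjugate pairs}
When $\Delta(T)\neq\emptyset$, the solvability of~\eqref{eq:erg} depends on the payments.
We now give a criterion for a single operator.

\begin{definition}
A \emph{critical class of} \MAX\ is an inclusion-minimal $\up(S)$-dominion of \MAX.
A \emph{critical class of} \MIN\ is an inclusion-minimal $\lo(S)$-dominion of \MIN.
The \emph{meeting condition} holds if each critical class of either player meets at least one critical class of the other.
\end{definition}

Equivalently, the critical classes are the minimal sets with $\up(J)=\up(S)$, respectively $\lo(I)=\lo(S)$.

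\begin{theorem}\label{thm:exist}
Let $T:\R^n\to\R^n$ be a Shapley operator.

(i) If the meeting condition holds, then $T$ has an eigenvector.

(ii) If it fails, then for every $\varepsilon>0$ there is a Shapley operator $G$ with $d(G,T)\le\varepsilon$ that has the same critical classes as $T$ and no eigenvector.

(iii) Let $T$ be real analytic.
Then $T$ has an eigenvector if and only if the meeting condition holds, and if and only if the two players have the same critical classes.
In this case the classes are pairwise disjoint, and the set of eigenvectors is isometric to $\R^m$ for the sup-norms, where $m$ is the number of classes.
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:disc} and compactness, along some sequence $\delta\to0$ we have
\begin{gather*}
z_\delta-\max z_\delta\to v,\qquad z_\delta-\min z_\delta\to w,\\
\delta\max z_\delta\to\alpha,\qquad \delta\min z_\delta\to\beta,
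\end{gather*}
where $v\in[-\infty,0]^n$, $w\in[0,\infty]^n$ and $\alpha,\beta\in\R$.
Let $J$ be the set where $v$ is finite.
On $J$ we have $\delta z_\delta\to\alpha$, so the equation defining $z_\delta$ gives $T(v)\ge\alpha+v$.
Dually, $T(w)\le\beta+w$.
Hence, for any Shapley operator,
\begin{equation}\label{eq:order}
\up(S)\ge\alpha\ge\beta\ge\lo(S).
\end{equation}
The meeting condition and Lemma~\ref{lem:levels}(a) force equality throughout.
Subtracting a constant from $T$ leaves $v$ and $w$ unchanged, so we may assume that the common value is $0$.

The $0$-dominion $J$ contains a critical class of \MAX.
It therefore shares a state $i$ with a critical class of \MIN.
Let $w'\ge0$ be a witness of the latter class.
Lemma~\ref{lem:disc} gives $(z_\delta)_i\le w'_i<\infty$.
Since $(z_\delta)_i-\max z_\delta\to v_i>-\infty$, the sequence $\max z_\delta$ is bounded above.
Dually, $\min z_\delta$ is bounded below.
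Any cluster point $u$ of $z_\delta$ satisfies $T(u)=u$.

(ii) If $T$ has no eigenvector, take $G=T$.
Otherwise, we may assume that its eigenvalue is $0$ and that $\varepsilon\le1$.
By duality, we may also assume that a critical class $J_0$ of \MAX\ meets no critical class of \MIN.
Let $\theta(s)=1/(1+\exp(-s))$.
Put $G_i=T_i$ for $i\notin J_0$, and
\[
G_j(x)=T_j(x)+\varepsilon\,\theta\big(\min x-T_j(x)\big)\qquad(j\in J_0).
\]
Since $0<\theta,\theta'<1$, this is a Shapley operator, $T\le G\le T+\varepsilon$, and $G_j>T_j$ on $\R^n$ for $j\in J_0$.

The critical classes of \MIN\ for $T$ avoid $J_0$, so they are $0$-dominions for $G$.
As $G\ge T$, every $\beta$-dominion of \MIN\ for $G$ is one for $T$.
So $\lo(S)$ and the critical classes of \MIN\ are unchanged.
Next, $G(v)=T(v)$ whenever $v$ has an entry $-\infty$.
Hence the $\alpha$-dominions of \MAX\ other than $S$ are unchanged.
For $G$, the set $S$ is still a $0$-dominion of \MAX, and it has no positive level by Lemma~\ref{lem:levels}(a).
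So $\up(S)$ and the critical classes of \MAX\ are unchanged too.

By Lemma~\ref{lem:levels}(c), an eigenvector $u$ of $G$ would satisfy $G(u)=u$.
Let $v$ be a witness of $J_0$ for $T$, normalized by $\max(v-u)=0$, and let $j\in J_0$ attain this maximum.
Then
\[
v_j\le T_j(v)\le T_j(u)<G_j(u)=u_j=v_j,
\]
a contradiction.

(iii) Equality of the two families implies the meeting condition, which implies solvability by (i).
Conversely, suppose that $T$ has an eigenvector $u$, with eigenvalue $0$ after subtracting a constant.
Following~\cite{Lins24}, call a nonempty set $A$ \emph{$u$-locked} if $T_a(y)=u_a$ whenever $a\in A$ and $y\in\R^n$ agrees with $u$ on $A$.
Such a set is a $0$-dominion of both players, with witnesses $\cut uA$ and $\cutup uA$.

We claim that $A=\argmax(v-u)$ is $u$-locked whenever $v$ is a witness of a $0$-dominion of \MAX.
Normalize $v$ by $\max(v-u)=0$.
For $v\le y\le u$ and $a\in A$,
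\[
u_a=v_a\le T_a(y)\le T_a(u)=u_a .
\]
These $y$ fill a set with nonempty interior in the affine space $\{y\mid y=u\text{ on }A\}$.
By analyticity, $T_a=u_a$ on this whole space, which proves the claim.
By the claim and its dual, every $0$-dominion of either player contains a $u$-locked set.
So the critical classes of each player are exactly the minimal $u$-locked sets, and the two families coincide.

Let $A$ and $B$ be $u$-locked, and let $a\in A\cap B$.
Take $y$ with $y=u$ on $A\cap B$, $y\ge u$ on $A\setminus B$, and $y\le u$ on $B\setminus A$.
Resetting $y$ to $u$ on $A$ decreases it, so $T_a(y)\ge u_a$.
Resetting it on $B$ increases it, so $T_a(y)\le u_a$.
By analyticity again, $A\cap B$ is $u$-locked.
Hence the critical classes $A_1,\dots,A_m$ are disjoint.

Let $x$ be another eigenvector.
Each $A_l$ is also $x$-locked, so $\cut{x}{A_l}$ is a witness at level $0$.
By the claim and the minimality of $A_l$, the vector $x-u$ has a constant value $t_l(x)$ on $A_l$.
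For eigenvectors $x$ and $x'$, the claim and its dual show that $\argmax(x-x')$ and $\argmin(x-x')$ each contain a class.
So $x\mapsto(t_l(x))_l$ is an isometry.
To see that it is onto, let $y-u$ take arbitrary constant values on the classes.
All iterates of $T$ preserve these values.
So does the retraction $\Pi$ of Section~\ref{sec:proofslice}, built with $\alpha=\beta=0$, for which $R=T$.
Thus $\Pi(y)$ is an eigenvector with the prescribed values.
\end{proof}

\subsection{Algorithmic aspects}
The vertices of $\Delta(T)$ are the pairs $(\Psi(\Phi(I)),\Phi(I))$ with both sets nonempty.
They can be listed by $O(2^n)$ reachability computations in $\Hcal^\pm$.
We do not improve the complexity of the test in~\cite{AGH15b}, where it is noted that deciding whether $\Delta(T)=\emptyset$ is already coNP-hard.

The meeting condition can be decided from the numbers $\up(A)$ and $\lo(A)$ for $A\ne S$, which are the data used in~\cite{Lins23}.
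Let $\alpha$ be the largest of the former and $\beta$ the smallest of the latter.
If $\alpha<\beta$, then by~\eqref{eq:order} one player has $S$ as the only critical class, and the condition holds.
If $\alpha\ge\beta$, then Lemma~\ref{lem:levels}(a) gives $\up(S)=\alpha$ and $\lo(S)=\beta$, and the classes can be read off.
This test requires exact comparisons of the numbers involved.

\section{Comparison with earlier results and illustrative examples}
\label{sec:compare}

\subsection{The hypergraph condition}
Proper homotopy equivalences preserve compactness, and every slice space lies in one of those of Theorem~\ref{thm:main}(i).
Hence all slice spaces are bounded if and only if $\Delta(T)=\emptyset$, which is the main theorem of~\cite{AGH15b}.
Only the empty set is homotopy equivalent to the empty set, so Theorem~\ref{thm:main}(ii) gives the characterizations by perturbations $g+T$ of~\cite{Hoc19,AGH20}.

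For a Markov chain $T(x)=Px$ with $m$ recurrent classes, the dominions are the nonempty closed sets.
The nontrivial conjugate pairs correspond to the nonempty proper sets of recurrent classes, so $\Delta(T)$ is a sphere of dimension $m-2$.
Parts (i) and (ii) reflect the fact that the harmonic vectors modulo $\R e$ have dimension $m-1$, while the solvable perturbations have codimension $m-1$.

\subsection{Collatz--Wielandt conditions}
Lins~\cite[Th.~3.1]{Lins23} proved that the set of eigenvectors is nonempty and bounded in Hilbert's seminorm if and only if
\begin{equation}\label{eq:lins}
\up(J)<\lo(S\setminus J)\quad\text{for all }\emptyset\ne J\ne S .
\end{equation}
This holds exactly when each critical class of \MAX\ meets each critical class of \MIN.
Indeed, if classes $J$ and $I$ are disjoint, then $\up(J)\ge\lo(I)\ge\lo(S\setminus J)$ by~\eqref{eq:order}.
Conversely, if all classes meet, then $\up(S)=\lo(S)$.
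A set $J$ violating~\eqref{eq:lins} would then contain a class of \MAX, and its complement a class of \MIN.

Theorem~\ref{thm:exist}(i) therefore weakens~\eqref{eq:lins} as a condition for existence.
When the eigenvalue $\lambda$ exists, \eqref{eq:lins} says that $\Sigma_\lambda^\lambda=\R e$, so it corresponds to the compact case of Theorem~\ref{thm:slice}.

Theorem~\ref{thm:exist}(iii) extends to nonconvex analytic operators the classical fact that a nonnegative matrix has a positive eigenvector exactly when its basic and final classes coincide.
Its last assertion is an explicit form, for Shapley operators, of~\cite[Th.~2.1]{Lins24}, in which the existence of a fixed point is a hypothesis.
Analyticity cannot be dropped.
The operator $(x_1\vee x_2,x_2)$ has an eigenvector, although its critical class $\{1\}$ of \MAX\ misses the only critical class $\{2\}$ of \MIN.

\subsection{Sharpness of the topological description}
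\label{sec:sharp}
Every finite simplicial complex $\Gamma$ occurs, up to subdivision; see~\cite[Th.~9.6]{AGV21} for related constructions from finite lattices.
Let $S$ consist of the vertices of $\Gamma$ and one more state, regard $\emptyset$ as a face, and put
\[
T_i(x)=x_i\vee\max_{A\subset S,\ A\notin\Gamma}\ \min_{k\in A}x_k .
\]
This is the operator of a deterministic game with finitely many actions.
Every nonempty set is a dominion of \MAX.
For $t\ge0$, the vector $T(te_A)$ equals $te_A$ if $A\in\Gamma$, and $te$ otherwise.
So the dominions of \MIN\ are the complements of the faces.
The nontrivial conjugate pairs are the pairs $(S\setminus J,J)$ with $\emptyset\ne J\in\Gamma$, and $\Delta(T)$ is the barycentric subdivision of $\Gamma$.

On the other hand, the hypergraphs do not determine the large-scale geometry.
For $0<p\le q<1$, let $T_1(x)=x_1$, $T_2(x)=x_2$ and
\[
T_3(x)=\med\big(x_3,\ px_1+(1-p)x_2,\ qx_1+(1-q)x_2\big).
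\]
The hypergraphs do not depend on $p$ and $q$, and $\Delta(T)$ consists of two points.
Modulo constants, a large slice space is a strip if $p=q$.
It contains a two-dimensional sector if $p<q$.

\subsection{Example}
Consider the analytic operator, neither convex nor concave,
\[
T(x)=\begin{pmatrix}x_1\\ x_2\\ \log\big(\exp x_1+\exp x_3+\exp x_4\big)\\ -\log\big(\exp(-x_2)+\exp(-x_3)+\exp(-x_4)\big)\end{pmatrix}.
\]
The dominions of \MAX\ are the nonempty subsets of $\{1,2,3\}$, together with $\{2,3,4\}$ and $S$.
Those of \MIN\ are the nonempty subsets of $\{1,2,4\}$, together with $\{1,3,4\}$ and $S$.

For $g+T$, a dominion of \MAX\ that contains $i\in\{1,2\}$ has level at most $g_i$, and the only other one is $\{3\}$.
The best level of $\{i\}$ is $g_i$ for $i\le3$.
So the critical classes of \MAX\ are the singletons at which $g$ is maximal over $\{1,2,3\}$.
Dually, those of \MIN\ are the singletons at which $g$ is minimal over $\{1,2,4\}$.
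By Theorem~\ref{thm:exist}(iii), $g+T$ has an eigenvector if and only if
\[
g_3<g_1=g_2<g_4 .
\]
For these $g$ there are two classes, so the set of eigenvectors is unbounded.
Neither the hypergraph condition nor~\eqref{eq:lins} holds.

There are six nontrivial conjugate pairs.
Their first components are $\{1\}$, $\{4\}$, $\{1,4\}$, $\{2,4\}$, $\{1,2,4\}$ and $\{1,3,4\}$.
The map $I\mapsto I\cup\{4\}$ deforms $\Delta(T)$ onto a cone with apex $\{4\}$, so $\Delta(T)$ is contractible.
In agreement with Theorem~\ref{thm:main}(ii), the set of unsolvable $g$ is contractible: it is star-shaped about the origin.

\end{document}
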